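# A Sharp Threshold for Sparse Policy Poisoning in Random Episodic MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy poisoning attack edits the rewards in a batch data set so that the learner adopts actions chosen by the attacker. We ask how many rewards must be edited. The victim is the tabular certainty equivalence learner with polynomially many samples. The environment is an episodic MDP with uniformly random transitions, $A$ actions, and a long horizon $H$. Its number of states per level is at least a fixed power of $\log H$ and is subexponential in $H$. The attacker prescribes the action at a fixed number $u$ of states on every level, apart from a vanishing fraction of levels at the end of the episode. For nontrivial tasks that pay rewards only at the end, we prove that the number of edits needed has a sharp threshold at $u\log A/\chi$, where $e^{-2\chi}$ is the variance of the maximum of $A$ independent standard Gaussians. The threshold does not depend on $H$: for $A=2$ and $u=1$, four edits suffice and three do not. With arbitrary clean rewards, one more edit suffices. The attack takes polynomially many real operations. Its edits are exponentially larger than the margin they create, which we show is unavoidable for typical targets.

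## 1 Introduction

Ma, Zhang, Sun and Zhu [1] showed that an attacker who edits the rewards in a batch data set can make a tabular learner adopt any policy. Their general construction edits rewards at every state. In one grid-world experiment, however, a single edit at the terminal state was enough to reroute the agent. They pointed out that such sparse attacks may be easier to mount and to hide, but they did not analyze them.

How much of a policy can a few edits control? If actions do not affect the future, $k$ edits change at most $k$ decisions. Planning spreads an edit to many states. Still, one would expect a few edits to do little more than attract the agent to some states and repel it from others.

We show that this expectation is wrong for typical episodic MDPs. Suppose the transitions are uniformly random, the levels are sufficiently wide, and there are polynomially many samples. Then a constant number of edits at the end of the episode can dictate arbitrary actions at $\Theta(H)$ states whose own data are untouched. This can be a $1/\mathrm{polylog}(H)$ fraction of all states. For nontrivial tasks with only terminal rewards we find the exact rate: each edit controls $\chi/\log A$ decisions per level, where
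$$\chi=-\tfrac12\log\nu,\qquad \nu=\operatorname{Var}\big(\max(G_1,\dots,G_A)\big),\qquad G_a\ \text{i.i.d. } N(0,1).$$
The reason is that the Bellman recursion, although a contraction, acts chaotically on the part of the value function that determines the policy. The attack requires exact knowledge of the data and freedom to choose real-valued rewards, as in the threat model of [1].

## 2 Related Work

Work on reward poisoning has mainly studied feasibility and the norm of the perturbation. The explicit attacks in [1, 2] edit rewards at the states whose actions are to change. Targets that constrain only part of the policy appear in [3, 4], and [5] characterizes feasibility in linear MDPs. We know of no earlier result that determines the number of edits needed on a natural family of MDPs.

Carefully designed optimization problems can be very sensitive to one parameter. Goldfarb's cubes have exponentially large two-dimensional shadows [6]. Sugishita and Carvalho [7] make a linear program read the digits of a single variable, and so prove that bilevel programming with one upper-level variable is NP-complete. Randomness usually removes such behavior, as it does for Gaussian perturbations of linear programs [8] and for randomly initialized ReLU networks [9]. In our setting the random instances themselves exhibit it.

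Our analysis of two nearby value functions borrows from the theory of random neural networks. Poole et al. [10] used a correlation map to identify chaos, and Daniely et al. [11] studied such maps through Hermite expansions. Agarwal et al. [13] proved that centered activations make inputs nearly orthogonal with depth. Our two-action constant $1/\nu=\pi/(\pi-1)$ also governs gradient growth in batch-normalized ReLU networks [12].

Writing a message into a chaotic trajectory is an idea of Hayes, Grebogi and Ott [14], who apply a small correction at every step. Our attacker acts only once. Its search keeps a list of candidates, much like a tree encoder [15].

## 3 Preliminaries

**The environment.** States are arranged in levels $t=0,\dots,H$ with $m$ states each, where $t$ counts the remaining steps. Every state has $A\ge2$ actions, and the discount factor is $\gamma\in(0,1)$. Actions on level $t\ge1$ lead to level $t-1$. After an action on level $0$ the episode ends. We call the states on level $0$ *terminal*, and the other $S=mH$ states *decision states*.

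The reward function $R$ is fixed first. Then each distribution $P(\cdot\mid s,a)$ is drawn independently and uniformly from the probability simplex on the next level.

A *terminal-reward task* has $R=0$ on decision states and $R\in[0,1]$ on terminal states. It is *nontrivial* if $\max_aR(s,a)$ is not the same for all terminal $s$.

**The learner.** For each pair $(s,a)$, the clean data contain $n\ge S^9$ records with reward $R(s,a)$ and independent next states. The tabular certainty equivalence learner computes empirical transitions $\hat P$ and mean rewards $\hat R$, and solves the estimated MDP. We write $Q$ for its optimal action values and $V_t\in\mathbb R^m$ for its optimal values on level $t$.

Probabilities refer to both $P$ and the data. Logarithms are natural.

## 4 Sparse Policy Poisoning

We use the threat model of [1], with a partial target and with the number of edits as the cost.

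**Knowledge of the attacker.** The data set and the learning algorithm are known.

**Available actions of the attacker.** An *edit* replaces the reward in one record by any real number. It can therefore set one entry of $\hat R$ to any value.

**Attacker's goal.** A target $\pi^\dagger$ prescribes an action at each state of a set $U$ of decision states. An attack *forces* $\pi^\dagger$ if
$$Q(s,\pi^\dagger(s))>Q(s,a)\qquad\text{for all } s\in U,\ a\ne\pi^\dagger(s).$$
It has *margin* $\epsilon$ if all these differences are at least $\epsilon$. Both $U$ and $\pi^\dagger$ are fixed before $P$ is drawn.

**Definition 1.** Let $u(t,t')$ be the number of states of $U$ on levels $t+1,\dots,t'$. The set $U$ has *rate $h$ and burst $B$* if
$$u(t,t')\log A\le h\,(t'-t)+B\qquad\text{for all }t<t'.$$

The proofs of all results below are in the supplementary material.

### 4.1 Poisoning with a Constant Number of Edits

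**Theorem 1.** Fix $A\ge2$, $k\ge1$ and $0<\eta<\chi$. There is a constant $C=C(A,k,\eta)$ with the following property. Let $m\ge C$, $\log S\le m^{1/30}$, $0\le B\le m^{1/30}$ and $0<\beta\le1$. Suppose that $U$ has rate $k(\chi-\eta)$ and burst $B$, and lies above level
$$t_0=\frac{B/k+\log(1/\beta)}{\chi-\eta}+C\log S.$$
Then for every target $\pi^\dagger$ on $U$, each of the following holds with probability at least $1-1/S$.

(a) In a given nontrivial terminal-reward task, $k$ edits at terminal states force $\pi^\dagger$. They move each affected entry of $\hat R$ by at most $\beta$.

(b) For every reward function and every $\epsilon>0$, $k+1$ edits at terminal states force $\pi^\dagger$ with margin $\epsilon$.

The edits are found with at most $(Se^B)^C$ real operations (arithmetic, comparisons and square roots).

To see where $\chi$ comes from, consider a level with no rewards. Its optimal actions do not change when the next value vector is shifted by a constant or rescaled. Only the direction of the centered vector matters. After a common rescaling, one Bellman backup preserves the size of a small orthogonal perturbation. But it multiplies the centered vector's length by about $\sqrt\nu<1$, because maximizing over actions makes the states more alike. Small angles therefore grow by a factor of about $e^\chi$ per level.

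The attacker uses this growth to split each candidate attack into many nearly independent ones. It discards those that miss the target and repeats.

### 4.2 A Matching Lower Bound

No attack achieves a higher rate, even with edits of unlimited size at locations chosen after seeing the data.

**Theorem 2.** Fix $A\ge2$, $k\ge1$ and $\eta>0$. There is a constant $C=C(A,k,\eta)$ with the following property for $m\ge C$. Consider a terminal-reward task. Put $d=k-1$ if $R\equiv0$, and $d=k$ otherwise. Let $U$ be a set of decision states on levels at most $t$. With probability at least $1-1/S$, attacks with at most $k$ edits force at most $S^Ce^{(d\chi+\eta)t}$ different targets on $U$. Any fixed target can be forced with probability at most
$$1/S+S^Ce^{(d\chi+\eta)t}A^{-|U|}.$$

In the two corollaries, $m,H\to\infty$ with $\log S\le m^{1/30}$ and $\log S=o(H)$. The parameters $A,k,u$ are fixed, and the conclusions hold with probability tending to one. Put $t_1=\lceil\sqrt{H\log S}\rceil$.

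**Corollary 3.** Let $U$ contain exactly $u$ states on each level above $t_1$ and no others. Fix a target on $U$. In a nontrivial terminal-reward task, $k$ edits can force it if $k>u\log A/\chi$, and cannot if $k<u\log A/\chi$.

For $A=2$ we have $\nu=1-1/\pi$, so $\log2/\chi\approx3.62$. One prescribed action per level thus takes exactly four edits. Five suffice for every reward function by Theorem 1(b), and five are needed when $R\equiv0$ by Theorem 2. With $m=\lceil(2\log H)^{30}\rceil$, these edits dictate the actions at $S/\mathrm{polylog}(S)$ states.

The theorems also give the typical complexity of parametric planning.

**Corollary 4.** In a nontrivial terminal-reward task there are $k$ terminal state-action pairs, depending only on $R$, with the following property. As their rewards vary, the number of policies on the decision states that become uniquely optimal for the learner is $e^{(k\chi+o(1))H}$.

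### 4.3 The Price in Magnitude

Along our attack the centered values shrink exponentially with the level. The margins in Theorem 1(a) are therefore exponentially small, and the edits in Theorem 1(b) are exponentially large. Some such ratio is necessary.

**Proposition 5.** Take any transitions and rewards on the layered state space. Consider attacks with at most $k$ edits that move each entry of $\hat R$ by at most $\Delta$. They force at most $[A(S+m)(1+2k\Delta/\epsilon)]^k$ targets on $U$ with margin $\epsilon$.

For fixed $k$, forcing most targets thus requires $1+\Delta/\epsilon\ge A^{|U|/k}/O(S)$.

## 5 Conclusion

In wide episodic MDPs with uniformly random transitions, the number of edits needed to control a fixed number of decisions per level does not grow with the horizon. For nontrivial terminal-reward tasks we determined its exact threshold. So a bound on the number of corrupted records does not, by itself, limit how many decisions an attacker can dictate. The range of rewards relative to the decision margin matters as well.

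The results are asymptotic, and the exponents $9$ and $30$ are not optimized. We leave open sparse transitions, transitions shared across levels, and the exact threshold for a given reward function that is nonzero on decision states.

# Supplementary Material

## A The Centered Bellman Recursion

Both theorems rest on the lemmas in this section. Constants $c,C>0$ and those in $O(\cdot)$ may change from line to line. They depend only on $A,k,\eta$ and a small constant $\tau>0$ chosen later. We take $m$ larger than any such constant and put $p=\exp(-m^{1/25})$. Unmarked norms are Euclidean.

We use three published facts.

- **(F1)** A log-concave real variable $\xi$ with mean $0$ and variance $1$ has density at most $1$. It satisfies $\Pr(\xi\ge0)\ge1/e$ and $\Pr(|\xi|>\lambda)\le e^{1-\lambda}$ [16, Section 5].
- **(F2)** If $\xi\in\mathbb R^N$, $N\ge2$, is log-concave with identity covariance and $f$ is $1$-Lipschitz, then $\Pr(|f(\xi)-\mathbb Ef(\xi)|>\lambda)\le Ce^{-c\lambda/\sqrt{\log N}}$ [17, 18].
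- **(F3)** Let $\xi_i\in\mathbb R^N$ be independent and centered, and let their sum have identity covariance. On every convex set, the law of the sum differs from the standard Gaussian by at most $CN^{1/4}\sum_i\mathbb E\|\xi_i\|^3$ [19]. The $\lambda$-neighborhood of the boundary of a convex set has Gaussian measure at most $CN^{1/4}\lambda$ [20].

Let $W=\mathbf 1^\perp\subset\mathbb R^m$, and let $\Pi$ be the orthogonal projection onto $W$. Define
$$\bar X_{s,a}=\sqrt{m(m+1)}\,\Pi P(\cdot\mid s,a),\qquad X_{s,a}=\sqrt{m(m+1)}\,\Pi\hat P(\cdot\mid s,a).$$
The vector $\bar X_{s,a}$ is log-concave on $W$, with mean zero and identity covariance.

A row of $\hat P$ has expected distance at most $n^{-1/2}$ from the true row. By McDiarmid's inequality, the distance exceeds $S^{-4}$ with probability at most $e^{-S/4}$. For the analysis, replace every such row by the true row. This alters $\hat P$ with probability at most $S^{-2}$. The pairs $(\bar X_{s,a},X_{s,a})$ remain i.i.d., and now
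$$\|X_{s,a}-\bar X_{s,a}\|\le2S^{-3},\qquad\|X_{s,a}\|\le m+1.\tag{1}$$
By (F1), for a unit vector $x\in W$, a decision state $s$ and $\lambda\ge S^{-3}$,
$$\Pr\big(|\langle X_{s,a}-X_{s,b},x\rangle|\le\lambda\text{ for some }a\ne b\big)\le C\lambda.\tag{2}$$

Fix a level $t\ge1$ and let $s$ range over its states. A *selection* $\sigma$ chooses an action at each of them. For $z\in W$ put
$$F(z)=m^{-1/2}\,\Pi\big(\max_a\langle X_{s,a},z\rangle\big)_s,\qquad J_\sigma z=m^{-1/2}\,\Pi\big(\langle X_{s,\sigma(s)},z\rangle\big)_s,$$
and $T(z)=F(z)/\|F(z)\|$. Let $\sigma_z$ select the maximizing actions, breaking ties by lowest index. Then $F(z)=J_{\sigma_z}z$.

Let $z=\Pi V_{t-1}$. At a state with zero rewards, $Q(s,a)$ equals $\gamma\langle X_{s,a},z\rangle/\sqrt{m(m+1)}$ plus a constant common to the level. So the optimal actions there maximize $\langle X_{s,a},z\rangle$. If the whole level has zero rewards, then
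$$\Pi V_t=\gamma(m+1)^{-1/2}F(\Pi V_{t-1}).\tag{3}$$
The levels are independent. The lemmas below, stated for fixed vectors, therefore also apply to vectors determined by lower levels.

Call $z$ *flat* if $\|z\|_\infty\le m^{-2/5}\|z\|$. Call a subspace flat if all its vectors are. The first lemma shows that one level produces flat vectors.

**Lemma 6.** Let $Z\subset W$ be a subspace of dimension at most $k+1$. With probability at least $1-p$, the following hold for all $z\in Z$.

(i) $|\langle X_{s,a},z\rangle|\le m^{1/20}\|z\|$ for all $s,a$.

(ii) If $\min_a\langle X_{s,a},z\rangle\le f_s\le\max_a\langle X_{s,a},z\rangle$ for all $s$, then $m^{-1/2}\Pi f$ is flat, and its norm lies between $c\|z\|$ and $m^{1/20}\|z\|$.

*Proof.* Apply (F1) and (1) to an orthonormal basis of $Z$. This gives (i) except with probability $Cm\exp(-cm^{1/20})$.

For a fixed unit $z$, (F1) and (1) also give $\Pr(\min_a\langle X_{s,a},z\rangle\ge1/6)\ge6^{-A}$. Apply Chernoff's bound on a $1/m$-net of the unit sphere of $Z$, and extend to the whole sphere using (i). Except with further probability $e^{-cm}$, every unit $z\in Z$ has at least $cm$ states with $\min_a\langle X_{s,a},z\rangle\ge1/7$.

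Using both $z$ and $-z$, we see that $f$ has $cm$ coordinates at least $\|z\|/7$ and $cm$ coordinates at most $-\|z\|/7$. Hence $\|\Pi f\|\ge c\sqrt m\|z\|$. The upper bound and flatness follow from $\|f\|_\infty\le m^{1/20}\|z\|$. ∎

On flat subspaces the rows behave like Gaussian vectors.

**Lemma 7.** Let $Z\subset W$ have an orthonormal basis of at most $k+1$ vectors with entries bounded by $2m^{-2/5}$ in absolute value. Let $y_s\in Z^A$ list the projections of $X_{s,1},\dots,X_{s,A}$ onto $Z$, and let $G$ be standard Gaussian on $Z^A$. Partition $Z^A$ into at most $A^2$ convex sets. Let $f,f'$ be linear on each of them, with $|f(y)|,|f'(y)|\le\|y\|$. With probability at least $1-p$,
$$m^{-1}\big\langle\Pi(f(y_s))_s,\Pi(f'(y_s))_s\big\rangle=\operatorname{Cov}(f(G),f'(G))+O(m^{-1/3}).$$

*Proof.* Write a row of $P$ as $E/\sum_iE_i$ with independent standard exponentials $E_i$. For a basis vector $v$,
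$$\langle\bar X,v\rangle=\frac{\sqrt{m(m+1)}}{\sum_iE_i}\sum_iv_i(E_i-1).$$
Except with probability $O(1/m)$, the fraction is $1+O(m^{-9/20})$ and the last sum is $O(\log m)$. On this event, by (1), $y_s$ is within $O(m^{-2/5})$ of the vector of these sums, taken over all actions and basis vectors.

That vector is a sum of independent centered terms and has identity covariance. The third moments of its terms total $O(m^{-2/5})$. By (F3), the laws of $y_s$ and $G$ differ by $O(m^{-2/5})$ on every convex set.

Each event $\{\pm f>\lambda,\ \pm f'>\lambda'\}$ is a disjoint union of at most $A^2$ convex sets, and so is each event involving only one of the functions. Integrate their probabilities over $0<\lambda,\lambda'<C\log m$, and bound the tails by (F1). The means of $f$, $f'$ and $ff'$ under the two laws then differ by $O(m^{-2/5}\log^2m)$.

Finally, truncate at $\|y_s\|\le m^{1/20}$ and apply Hoeffding's inequality. The three empirical means are within $O(m^{-1/3})$ of their expectations, except with probability $Cm\exp(-cm^{1/20})+C\exp(-cm^{2/15})$. ∎

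Let $x\in W$ be a unit vector and $Y\subset W$ a subspace orthogonal to $x$. The *cap* with center $x$, radius $r$ and dimension $\dim Y$ is the cone
$$\{\lambda(x+w):\lambda\ge0,\ w\in Y,\ \|w\|\le r\}.$$
It is flat if its span $Z=\mathbb Rx\oplus Y$ is flat. The next lemma shows that flat caps expand by about $e^\chi$ in every direction.

**Lemma 8.** Let $K$ be a flat cap with center $x$, span $Z$, radius $r\le1$ and dimension at most $k$. With probability at least $1-Cp$, the following holds for every $\sigma$ that differs from $\sigma_x$ in at most $m^{1/10}$ states. The map $J_\sigma$ is injective on $Z$, and $J_\sigma Z$ is flat. Among caps with center $J_\sigma x/\|J_\sigma x\|$ and span $J_\sigma Z$, the set $J_\sigma K$ contains the one of radius $e^{\chi-\tau}r$ and is contained in the one of radius $e^{\chi+\tau}r$.

*Proof.* Injectivity and flatness follow from Lemma 6.

In the Gaussian model, let $a^*$ maximize $\langle G_a,x\rangle$. Then $\langle G_{a^*},x\rangle$ has variance $\nu$, and the component of $G_{a^*}$ in $Y$ is an independent standard Gaussian. Apply Lemma 7 to the coordinates of the selected vector. For $\sigma=\sigma_x$ this gives
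$$\|J_\sigma(\alpha x+w)\|^2=(1+O(m^{-1/3}))(\nu\alpha^2+\|w\|^2)\qquad(\alpha\in\mathbb R,\ w\in Y).\tag{4}$$
By Lemma 6(i), changing at most $m^{1/10}$ actions moves $J_\sigma z$ by at most $2m^{-2/5}\|z\|$. So (4) holds for all the selections considered.

Let $x'$ be the new center, and let $w'$ be the part of $J_\sigma w$ orthogonal to it. By (4) and polarization, for $\|w\|\le1$,
$$J_\sigma(x+w)=(\sqrt\nu+O(m^{-1/3}))\,x'+w',\qquad\|w'\|=(1+O(m^{-1/3}))\|w\|.$$
Since $e^\chi=\nu^{-1/2}$, this gives the outer inclusion. The map $w\mapsto w'$ is a linear isomorphism onto the complement of $x'$ in $J_\sigma Z$. Continuity along each ray of $Y$ then gives the inner inclusion. ∎

The last lemma follows two directions until they become nearly orthogonal. Call distinct unit vectors $x,y\in W$ a *regular pair* if both are flat, $\langle x,y\rangle\ge-1/2$, and either $\langle x,y\rangle\le1/2$ or $x-y$ is flat.

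**Lemma 9.** We have $\chi>0$. For $0<\tau<\chi$ there is a constant $C_0$ with the following property. Apply the maps $T$ of $L$ consecutive levels to a regular pair $x,y$, and let $\rho_\ell$ be the inner product after $\ell$ levels. With probability at least $1-CLp$, all iterates are defined, and for every $\ell\le L$:

(i) if $\|x-y\|\ge m^{C_0}e^{-(\chi-\tau)\ell}$, then $|\rho_\ell|\le m^{-1/4}$;

(ii) if $|\rho_0|\le2m^{-1/4}$, then $|\rho_\ell|\le2m^{-1/4}$.

*Proof.* Let $\kappa(\rho)$ be the correlation between the largest coordinates of two $\rho$-correlated standard Gaussian vectors in $\mathbb R^A$. The Hermite expansion of the maximum gives
$$\kappa(\rho)=\sum_{j\ge1}b_j\rho^j,\qquad b_j\ge0,\qquad\sum_jb_j=1,\qquad\sum_jjb_j=\frac{\mathbb E\|\nabla\max\|^2}{\nu}=e^{2\chi}.$$
The maximum is not affine, so $b_1<1$ and hence $\chi>0$.

Put $\varphi(\rho)=(1-\kappa(\rho))/(1-\rho)$. On $[0,1)$ it increases strictly from $1$ toward $e^{2\chi}$. For $|\rho|\le1/2$ we have $|\kappa(\rho)|\le q|\rho|$, where $q=(1+b_1)/2<1$. In particular, $\varphi\ge1/3$ on $[-1/2,1)$.

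Now consider one level. Write $\rho=\langle x,y\rangle$, $\theta=\|x-y\|$ and $\rho'=\langle T(x),T(y)\rangle$. By regularity, the basis $(x\pm y)/\|x\pm y\|$ meets the hypothesis of Lemma 7. Apply that lemma to
$$f_1(G)=\max_a\langle G_a,x\rangle,\qquad f_2(G)=\max_a\langle G_a,y\rangle,\qquad f_3=(f_1-f_2)/\theta.$$
All three are bounded by $\|G\|$ and are linear once the two maximizers are fixed. In the Gaussian model, $\operatorname{Var}f_3=\nu\varphi(\rho)$ and $\operatorname{Cov}(f_3,f_1+f_2)=0$. Therefore $\|F(x)\|^2$ and $\|F(y)\|^2$ both equal $\nu+O(m^{-1/3})$, and
$$\|F(x)-F(y)\|^2=\theta^2\big(\nu\varphi(\rho)+O(m^{-1/3})\big),\qquad\|F(x)\|^2-\|F(y)\|^2=O(\theta m^{-1/3}).$$
Substitute these into the identity
$$2(1-\rho')=\frac{\|F(x)-F(y)\|^2-(\|F(x)\|-\|F(y)\|)^2}{\|F(x)\|\,\|F(y)\|}.$$
Since $\theta^2=2(1-\rho)$, we obtain
$$1-\rho'=(1+O(m^{-1/3}))\,\varphi(\rho)\,(1-\rho).\tag{5}$$

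We check that the new pair is regular. Equation (5) gives $-1/2\le\rho'<1$, because $\kappa(\rho)\ge-q/2$. Lemma 6(ii) shows that $T(x)$ and $T(y)$ are flat. It also applies to $T(x)-T(y)$ with $z=x/\|F(x)\|-y/\|F(y)\|$, since a difference of maxima lies between the smallest and largest differences. So (5) can be iterated.

While $\rho$ exceeds a suitable constant below $1$, (5) multiplies the distance by at least $e^{\chi-\tau}$ per level. This phase lasts at most $\log(1/\theta)/(\chi-\tau)+O(1)$ levels. Since $\varphi(1/2)>1$, another $O(1)$ levels give $|\rho|\le1/2$. From then on,
$$|\rho'|\le q|\rho|+O(m^{-1/3}).$$
This implies (ii). It also brings $|\rho|$ below $m^{-1/4}$ within $O(\log m)$ levels and keeps it there, which gives (i). ∎

## B Proof of Theorem 1

We need one more lemma. It says that a target state lets almost a $1/A$ fraction of a nearly orthogonal family pass.

**Lemma 10.** Let $x_1,\dots,x_N\in W$ be unit vectors. Suppose that for each $i$, we have $|\langle x_i,x_j\rangle|\le2m^{-1/4}$ for all but at most $N/m$ indices $j$. Fix a decision state $s$ and an action $a^\dagger$. With probability at least $1-p$, at least $A^{-1-\tau}N$ indices satisfy
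$$\langle X_{s,a^\dagger},x_i\rangle-\max_{a\ne a^\dagger}\langle X_{s,a},x_i\rangle>S^{-3}.$$

*Proof.* Let $g_i$ be this difference with $\bar X$ in place of $X$. Put $\lambda=(A^{-1}-A^{-1-\tau})/3$. Let $\psi$ be $0$ below $\lambda$, $1$ above $2\lambda$, and linear in between. Put $\Psi=N^{-1}\sum_i\psi(g_i)$. Symmetry of the actions and the density bound in (F1) give $\mathbb E\Psi\ge1/A-2\lambda$.

The Gram matrix of the $x_i$ has absolute row sums at most $3Nm^{-1/4}$. By Cauchy–Schwarz, $N^{-1}\sum_i|\langle v,x_i\rangle|\le\sqrt3\,m^{-1/8}\|v\|$ for every $v$. So $\Psi$ is a $Cm^{-1/8}$-Lipschitz function of $(\bar X_{s,a})_a$.

By (F2), $\Psi\ge1/A-3\lambda=A^{-1-\tau}$ with probability at least $1-p$. At least this fraction of the indices have $g_i>\lambda$, and (1) completes the proof. ∎

*Proof of Theorem 1.* We may assume $t_0<H$, since otherwise $U$ is empty. We first prove (a). Choose $0<\tau<\eta$ so small that $\chi'=\chi-\tau$ satisfies
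$$(1+\tau)k(\chi-\eta)+2\tau\le k\chi'.\tag{6}$$
Put
$$\delta=S^{-5},\qquad C_1=k(C_0+6),\qquad M=\lceil e^{(1+\tau)B}S^{C_1+2}\rceil.$$
We describe the construction assuming that every application of a lemma succeeds, and count the failures in Step 5.

**Step 1: admissible attacks.** Let $x_0$ be the unit vector along the clean $\Pi V_0$. Choose the $k$ terminal states $s_1,\dots,s_k$ with the smallest $|x_0(s)|$. The vectors $x_0,\Pi e_{s_1},\dots,\Pi e_{s_k}$ then have Gram matrix $I+O(m^{-1/2})$.

An *admissible* attack raises the estimated reward of a fixed best action at each $s_i$ by $\mu_i\|\Pi V_0\|$, where $0<\mu_i<\beta/m$ and $V_0$ is the clean vector. Each change is at most $\beta$, since $\|\Pi V_0\|\le\sqrt m$.

Consider the admissible attacks that, on levels $1,\dots,t$, make every optimal action unique and force the target. Let $\mathcal R_t$ consist of all nonnegative multiples of their vectors $\Pi V_t$. Then $\mathcal R_0$ contains a $k$-dimensional cap of radius $c\beta/m$, and hence one of radius $\beta\delta$. We must show that $\mathcal R_H$ is nonempty.

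**Step 2: passing one level.** A *candidate* is a $k$-dimensional cap of radius $r\le\delta$ in $\mathcal R_{t-1}$. Let $x$ be its center. The candidate *survives* level $t$ if, at every state of that level, one number $\langle X_{s,a},x\rangle$ exceeds the others by more than $S^{-3}$, with $a=\pi^\dagger(s)$ when $s\in U$.

Since $2(m+1)\delta<S^{-3}$, the same actions are then uniquely optimal at every nonzero point of the cap. So $F=J_{\sigma_x}$ on the cap. If the cap is flat, (3) and Lemma 8 give a flat candidate in $\mathcal R_t$ with center $T(x)$ and radius $\min(\delta,e^{\chi'}r)$.

On each level we test the states outside $U$ first. By (2), they eliminate an expected fraction at most $CmS^{-3}$ of the current candidates. By Markov's inequality and a union bound over levels, at least a fraction $e^{-\tau}$ passes these tests on every level, except with total probability $CS^{-2}$. In particular, a lone candidate passes them.

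The initial cap need not be flat. However, it contains the ball of radius $\beta\delta/2$ around its center within its span. By Lemma 6, its image on level $1$ contains a flat $k$-dimensional cap of radius $\beta\delta/m$. After $\lceil\log(m/\beta)/\chi'\rceil$ more levels, we have one flat candidate of radius $\delta$.

**Step 3: splitting.** A *round* lasts $L$ levels, where $e^{\chi'L}\ge4m^{C_0}$. It starts with flat candidates of radius $\delta$, called *parents*. Their centers have pairwise inner products at most $m^{-1/4}$ in absolute value.

Put $r=\delta e^{-\chi'L}$. For a parent with center $x$ and span $\mathbb Rx\oplus Y$, take the points $w$ with $\|w\|\le\delta/2$ of a cubic lattice of spacing $r$ in $Y$. Each gives a *child*: the cap with center $(x+w)/\|x+w\|$, radius $r$, and the same span. Every child lies inside its parent. Each parent has between $ce^{k\chi'L}$ and $Ce^{k\chi'L}$ children. A child that survives the round ends it with radius $\delta$.

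Any two child centers form a regular pair. Call two children *$\ell$-neighbors* if they have the same parent and their initial centers are closer than $m^{C_0}e^{-\chi'\ell}$. The distance between sibling centers is at least half the distance between their lattice points. So for $0\le\ell\le L$, the number of $\ell$-neighbors of a child, itself included, is at most
$$\big(1+4m^{C_0}e^{-\chi'\ell}/r\big)^k\le D_\ell:=S^{C_1}e^{k\chi'(L-\ell)}.$$

Apply Lemma 9 to every pair of child centers, whether or not they survive. Children of different parents start at distance at least $1$, with inner product at most $2m^{-1/4}$ in absolute value. Consequently, after $\ell$ levels, children that are not $\ell$-neighbors have inner product at most $2m^{-1/4}$ in absolute value. For $\ell=L$ the bound is $m^{-1/4}$. If $MD_L$ children survive the round, a greedy choice therefore yields $M$ parents for the next one.

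**Step 4: maintaining the population.** The first round has one parent and length
$$L_0=\left\lceil\frac{\log M+(C_1+1)\log S}{k\chi'-\tau}\right\rceil\le\frac{B}{k(\chi-\eta)}+C\log S,$$
where the inequality uses (6). It ends by level $t_0$, so it meets no state of $U$. At least $ce^{(k\chi'-\tau)L_0}\ge MS^{C_1}$ children survive, and we obtain $M$ parents.

Every later round has $M$ parents and length $L=\lceil\tau^{-1}\log M\rceil$. Both $L_0$ and $L$ meet the length requirement of Step 3. On each level, after testing the states outside $U$, we test the states in $U$ one at a time. We claim that each such test keeps at least a fraction $A^{-1-\tau}$.

Suppose the claim has held so far in a round that starts at level $t$. During its $\ell$-th level, the number of remaining children is at least
$$M\cdot ce^{k\chi'L}\cdot e^{-\tau\ell}A^{-(1+\tau)u(t,t+\ell)}\ \ge\ cS^{C_1+2}e^{k\chi'(L-\ell)+\tau\ell}.\tag{7}$$
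Here we used the rate and burst of $U$, together with (6). The right side is at least $mD_{\ell-1}$. By Step 3, the current centers therefore satisfy the hypothesis of Lemma 10. They are determined by lower levels and by states already tested, so they are independent of the rows at the next state. Lemma 10 proves the claim.

At $\ell=L$, the bound (7) is at least $MD_L$, so the next round can start. The last round is cut off at level $H$. By (7), it still has a survivor.

**Step 5: probability and running time.** There are never more than $M^C\le\exp(Cm^{1/30})$ candidates. A union bound over levels, candidates, pairs and target states shows that some lemma fails with probability at most $SM^Cp\le S^{-2}$. Adding the failures from Step 2 and from the replacement of rows gives at most $1/S$.

For each candidate, store its center and the product of the maps $J_\sigma$ along its ancestry, restricted to the initial span. This product is injective. Inverting it at the center of a final survivor gives a positive multiple of $x_0+\sum_i\mu_i\Pi e_{s_i}$, and hence the attack. The procedure does not need the true $P$ and takes $(SM)^C$ operations. This proves (a).

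**Step 6: arbitrary rewards.** Apply (a) to an auxiliary task with reward $1$ at one terminal pair and $0$ elsewhere. We obtain a reward function $R^*$, supported on $k+1$ terminal pairs, that forces $\pi^\dagger$ with some margin $g>0$.

In the real data, set those $k+1$ entries of $\hat R$ to the entries of $\omega R^*$, where $\omega=(\epsilon+2\|R\|_1)/g$. An episode visits each pair at most once. So the remaining rewards move each action value by at most $\|R\|_1$ from its value under $\omega R^*$. The margin is at least $\omega g-2\|R\|_1=\epsilon$. This proves (b). ∎

## C Proof of Theorem 2

We cover all reachable value vectors by a branching family of sets and bound its growth.

*Proof.* First fix the set of at most $k$ states whose rewards are edited. Put $\tau=\eta/(2k+1)$, $\Lambda=e^{d(\chi+2\tau)}$ and $L=\lceil\tau^{-1}\log5\rceil$. A *piece* is one of two kinds of set:

- a subspace of $W$ of dimension at most $d+1$;
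- a flat cap of dimension at most $d$ and radius $m^{-3}e^{(\chi+\tau)j}$, where $j\in\{0,\dots,L-1\}$ is its *age*.

On a subspace of dimension at most $d+1$, the selection $\sigma_z$ is determined by the signs of at most $mA^2$ linear forms. So it takes at most $m^{C_2}$ values, for a constant $C_2$. Enlarge $C_2$ so that every nonzero flat subspace of such a dimension is covered by $m^{C_2}$ caps of age $0$. Give a cap of age $j$ the weight $\Lambda^j$, and give a subspace the weight $\Omega=2m^{2C_2}$.

Each piece on level $t$ carries a history of $t$ selections. We maintain the following invariant. For every attack, some piece contains $\Pi V_t$, and its history agrees with every uniquely optimal action at the unedited states on levels $1,\dots,t$.

Start with the span of the clean $\Pi V_0$ and the vectors $\Pi e_s$ for edited terminal states $s$. To pass a level, give each piece one branch for every selection $\sigma_z$ attained at a nonzero point $z$ of the piece. The zero subspace gets one arbitrary branch. An attack whose centered vector is zero may follow any branch, because all actions then tie at the unedited states. There are three cases.

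*Case 1: the level contains edited states.* Replace each branch of a piece with span $Z$ by the subspace spanned by $J_\sigma Z$ and the vectors $\Pi e_s$ of those states. Each edited state adds at most one dimension, so the dimension never exceeds $d+1$. The total weight grows by a factor at most $m^{C_2}\Omega$. This case occurs on at most $k$ levels.

*Case 2: the level is unedited and the piece is a subspace $Z$.* The zero subspace stays as it is. Otherwise, on the event of Lemma 6, all images $J_\sigma Z$ are flat, and we cover them by caps of age $0$. If the event fails, we keep the images as subspaces. The expected new weight is at most
$$m^{2C_2}+p\,m^{C_2}\Omega\le\Omega.$$

*Case 3: the level is unedited and the piece is a cap.* Its radius is $O(m^{-3})$. By (1), the maximizing action at a state can vary within the cap only if two actions are within $Cm^{-2}$ of each other at the center. Let $N$ count such states. By (2) and independence,
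$$\mathbb E A^N\le(1+Cm^{-2})^m\le1+C/m.$$
Markov's inequality then gives $\Pr(N>m^{1/10})\le p$.

There are at most $A^N$ branches. If $N\le m^{1/10}$ and the event of Lemma 8 holds, the image of each branch lies in a flat cap whose age is larger by one. A cap that reaches age $L$ is covered by at most $(5e^{(\chi+\tau)L})^d\le\Lambda^L$ caps of age $0$, which does not increase its weight. If either condition fails, we replace the branches by the subspaces $J_\sigma Z$. For a cap of weight $w\ge1$, the expected new weight is therefore at most
$$(1+C/m)\Lambda w+Cp\,m^{C_2}\Omega\le e^\tau\Lambda w.$$

All three cases preserve the invariant. Every piece has weight at least $1$, so the expected number of pieces on level $t$ is at most
$$m^C(e^\tau\Lambda)^t\le m^Ce^{(d\chi+\eta)t}.$$
A forced target is determined by a history and by its actions at the edited states. The latter have at most $A^k$ values, and there are at most $(2S+1)^k$ sets of edited states. Summing over these choices and applying Markov's inequality proves the first claim, after allowing $S^{-2}$ for the replacement of rows.

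Rewards vanish on decision states, so relabeling the actions there preserves the law of the data. It also preserves the event in the first claim. Hence all $A^{|U|}$ targets have the same probability of being forceable on that event. This proves the second claim. ∎

## D Proofs of the Corollaries and Proposition 5

*Proof of Corollary 3.* Suppose $k\chi>u\log A$. For small $\eta$, the set $U$ has rate $k(\chi-\eta)$ and burst $0$. Since $t_1/\log S\to\infty$, Theorem 1(a) applies with $\beta=1$.

Suppose $k\chi<u\log A$. We have $|U|=(1-o(1))uH$ and $S^C=e^{o(H)}$. For small $\eta$ and $t=H$, the probability in Theorem 2 tends to zero. ∎

*Proof of Corollary 4.* For the upper bound, apply Theorem 2 with $U$ equal to the set of all decision states.

For the lower bound, choose $U$ with
$$u(0,t)=\big\lfloor k(\chi-\eta)\max(t-t_1,0)/\log A\big\rfloor.$$
This set has rate $k(\chi-\eta)$ and burst $\log A$. By Theorem 1(a) and Markov's inequality, the attack succeeds for at least half of the targets on $U$ with probability at least $1-2/S$. It always edits the same $k$ pairs, and it makes the optimal action unique at every decision state. This gives at least $A^{|U|}/2=e^{(k(\chi-\eta)-o(1))H}$ policies. Finally, let $\eta\to0$. ∎

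*Proof of Proposition 5.* There are at most $(A(S+m))^k$ ways to choose the edited pairs. Fix one. Divide $[-\Delta,\Delta]$ into $\lfloor2k\Delta/\epsilon\rfloor+1$ intervals, each shorter than $\epsilon/k$.

If the changes made by two attacks fall in the same intervals, their estimated rewards differ by less than $\epsilon$ in $\ell_1$. Their action values then differ by less than $\epsilon$, since an episode visits each pair at most once. So they cannot force different actions at the same state, both with margin $\epsilon$. ∎
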